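# Instance-optimal bounds on the size of Bayesian coresets for mixture models

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayesian coreset is a small weighted dataset whose posterior stands in for that of the full data. Coresets are intended for posteriors that are far from normal, but the general upper bounds on their size are conditional, and the known lower bound for arbitrary constructions does not grow with the dataset size $N$. This paper determines the optimal size, dataset by dataset, for the Dirichlet process mixture of spherical Gaussians with normal and inverse-gamma priors. For every standardized dataset of polylogarithmic radius in fixed dimension $d$, the optimal size is
$$\min_k\{k+\text{optimal }k\text{-means cost}\}$$
up to polylogarithmic factors. Above this threshold, a deterministic near-linear-time algorithm makes both Kullback-Leibler (KL) divergences smaller than any inverse power of $N$. Below it, every coreset posterior is nearly singular to the true posterior, even if synthetic points are allowed. For i.i.d. light-tailed data with a density, the threshold is $N^{d/(d+2)}$. This holds even for Gaussian data, whose posterior can be recovered from $\mathrm{polylog}\,N$ numbers, and a polynomial lower bound persists in a mixture with five parameters. Redundancy in the data therefore does not guarantee a coreset of polylogarithmic size.

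## 1 Introduction

Posterior computation on large datasets is expensive because each likelihood evaluation touches every observation. Bayesian coresets [2–7] reduce this cost by running inference on a weighted subset. When the posterior is nearly normal, many cheap approximations are available. The distinctive promise of coresets, as described by Campbell [1], is that they rely only on redundancy in the data. They should therefore remain effective for multimodal and unidentifiable models with discrete latent structure. Mixtures are the basic example of such models.

Theory has not settled whether this promise holds. Small coresets are known to exist for exponential families and strongly log-concave models [5, 6]. Campbell [1] proves that importance weighting needs a number of points proportional to $N$, and that any construction needs at least as many points as there are locally identified parameters. The same paper obtains size $\mathrm{polylog}\,N$ under a subexponentiality condition and an alignment condition, and leaves their general verification open. Its two examples become regular after a reparametrization.

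Work on mixtures has addressed other criteria. The coresets of [11] and [12] preserve, respectively, a mixture log-likelihood and the DP-means clustering objective up to a factor $1\pm\epsilon$. A guarantee of this kind permits an error of order $\epsilon N$ in the log-posterior. Flores [13] preserves predictive partitions at a fixed bandwidth.

This paper finds the optimal coreset size for a Dirichlet process (DP) mixture of Gaussians [8, 9]. The main results are a lower bound for all constructions (Theorem 3.4) and a matching upper bound (Theorem 5.1). Both are nonasymptotic and assume no data generating process. They identify the optimal size with the optimal value of the DP-means objective [10]. That objective was introduced as a small-variance limit of the model; here it governs the exact posterior. The consequences include the following.

- For i.i.d. data of intrinsic dimension $s$, the optimal size is $N^{s/(s+2)}$ up to logarithms. Changing only the prior on the component scales produces any exponent in $(0,1)$ (Corollaries 4.1 and 6.1).
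- A two-component univariate Gaussian mixture fitted to Gaussian data needs $N^{1/3}/\mathrm{polylog}\,N$ points (Proposition 4.2).
- For Gaussian data, the DP mixture has a coreset of size $\mathrm{polylog}\,N$ whose log-likelihood error has vanishing posterior variance, but whose KL error is polynomially large. As a result, the subexponentiality constant of [1] is at least $\exp(N^{\Omega(1)})$ (Corollary 6.2).

To our knowledge, these are the first polynomial lower bounds that hold for all Bayesian coreset constructions in a fixed well-specified model with i.i.d. data, and the first matching bounds for a nonparametric posterior. Appendix A contains the proofs.

**Notation.** Constants $c,C,C_0,C_1>0$ depend only on $d$ and the prior, and $c,C$ may change between lines. We write $\underline{\mathrm{KL}}(w)$ and $\overline{\mathrm{KL}}(w)$ for the smaller and larger of $\mathrm{KL}(\pi\|\pi_w)$ and $\mathrm{KL}(\pi_w\|\pi)$. Gamma distributions are given by shape and rate. The restriction of a measure $\Gamma$ to a set $B$ is $\Gamma|_B$.

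## 2 Background

An *atom* is a pair $\xi=(\mu,\sigma)\in\Xi=\mathbb R^d\times(0,\infty)$. Omitting a constant factor, define
$$\phi_\xi(x)=\sigma^{-d}e^{-\|x-\mu\|^2/2\sigma^2},\qquad p_G(x)=\int\phi_\xi(x)\,G(d\xi).$$
The prior $\pi_0$ on $G$ is $\mathrm{DP}(\alpha H)$, where under $H$
$$\mu\sim\mathcal N(0,s_0^2I)\quad\text{and}\quad\sigma^{-z}\sim\mathrm{Gamma}(a,b)\quad\text{independently.}$$
The hyperparameters $\alpha,s_0,a,b,z>0$ are arbitrary. The usual inverse-gamma prior on the variance is the case $z=2$.

For data $X_1,\dots,X_N$, let $\ell(G)=\sum_n\log p_G(X_n)$ and $\pi\propto e^\ell\pi_0$. For points $x_1,\dots,x_M$ with weights $w_i\ge0$, let
$$\ell_w(G)=\sum_iw_i\log p_G(x_i),\qquad\pi_w=\frac{e^{\ell_w}\pi_0}{Z(w)},\qquad\bar w=\sum_iw_i .$$
This is a *coreset* if the $x_i$ are data points, in which case we also regard $w$ as a sparse vector in $\mathbb R_+^N$. With unrestricted points it is a *pseudocoreset* [7].

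The bounds are stated in terms of
$$\mathcal D=\min_{\mathcal C\subset\mathbb R^d}\Big\{|\mathcal C|+\sum_{n=1}^N\mathrm{dist}(X_n,\mathcal C)^z\Big\}\in[1,N].$$
This is the DP-means value for $z=2$ and the facility location value for $z=1$, both with unit penalty. A parameter $L$ measures the logarithmic factors:

- **(A1)** $L\ge C_0+\log N$, and the data lie in $\mathcal X=\{x:\|x\|^2\le L\}$.
- **(A2)** $\frac1N\sum_n\|X_n-\bar X\|^2\ge1/L$, where $\bar X$ is the sample mean.

Here $C_0$ is a sufficiently large constant. Condition (A2) holds for standardized data, and both conditions remain true when $L$ is increased.

It is convenient to remove the normalization of $G$, following [8]. Let $\Gamma=\sum s\delta_\xi$ be the gamma process, whose points $(s,\xi)$ form a Poisson process with intensity $\Lambda(ds,d\xi)=\alpha s^{-1}e^{-s}ds\,H(d\xi)$. Define $\Pi_w$ by reweighting the law of $\Gamma$ in proportion to
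$$F_w(\Gamma)=\prod_ip_\Gamma(x_i)^{w_i},$$
and let $\Pi$ be the full-data version. A priori, $\Gamma(\Xi)$ is independent of $G=\Gamma/\Gamma(\Xi)\sim\pi_0$. Hence under $\Pi_w$ we have $G\sim\pi_w$ and $\Gamma(\Xi)\sim\mathrm{Gamma}(\alpha+\bar w,1)$. The advantage of this representation is that adding mass to $\Gamma$ can only increase $F_w$.

## 3 Lower bounds on approximation error

The lower bound comes from overfitting. The likelihood of a Gaussian mixture is unbounded, because a component can collapse onto an observation [14]. The prior normally prevents this by charging about $\sigma^{-z}$ for a component of scale $\sigma$. A coreset point of weight $w_i$, however, can pay for a component of scale $w_i^{-1/z}$. The first lemma makes this precise. The second shows that a set of components cannot have much more mass than the coreset weight it explains. Neither uses the Gaussian form of the kernel.

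**Lemma 3.1 (Birth bound).** *Let $t>0$ and $\lambda>1$. If $s\phi_\xi(x_i)\ge\lambda t$ for all $(s,\xi)\in U$, then*
$$\Pi_w\big(p_\Gamma(x_i)\le t\big)\le\lambda^{-w_i}/\Lambda(U).$$

**Lemma 3.2 (Support bound).** *For $B\subseteq\Xi$, let $W(B)=\sum_iw_i\,p_{\Gamma|_B}(x_i)/p_\Gamma(x_i)$. For all $t>0$,*
$$\Pi_w\big(\Gamma(B)>2W(B)+t\big)\le2^\alpha e^{-t/2}.$$

A small coreset could avoid overfitting by using a total weight $\bar w\ll N$, but its posterior would then be too diffuse. The next lemma detects this from curvature along a single flow. It requires no point of concentration and no identifiability.

**Lemma 3.3 (Flow bound).** *Let $(\Phi_t)_{t\in\mathbb R}$ be a measurable flow preserving a $\sigma$-finite measure. Let $f,g$ be positive probability densities for this measure that are twice continuously differentiable along orbits. Suppose $\gamma,t_*>0$, and that for all $\theta\in A$ and $|t|\le t_*$,*
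$$\frac{d^2}{dt^2}\log f(\Phi_t\theta)\le-\gamma,\qquad\frac{d^2}{dt^2}\log g(\Phi_t\theta)\ge-t_*^{-2}.$$
*Then $\int_A\sqrt{fg}\le7(\gamma t_*^2)^{-1/4}$.*

We apply it to a flow that exponentially tilts the mixture density. Together the three lemmas give the main lower bound.

**Theorem 3.4.** *Assume (A1), and consider any weights on any $M$ points of $\mathcal X$, where $1+M\le L^{-C_0}\mathcal D$.*

1. *If $\bar w\ge N/L^{33}$, then $\mathrm{TV}(\pi,\pi_w)\ge1-e^{-L}$ and $\underline{\mathrm{KL}}(w)\ge L-1$.*
2. *If (A2) holds, then for every value of $\bar w$, $\mathrm{TV}(\pi,\pi_w)\ge1-1/L$ and $\underline{\mathrm{KL}}(w)\ge\log L-1$.*

Whenever the theorem applies, $L$ may be increased to $(\mathcal D/(1+M))^{1/C_0}$. The KL error therefore grows at least logarithmically in $\mathcal D/M$, and at least polynomially if the weights sum to $N$.

## 4 Lower bound applications

### 4.1 Minimum coreset size for i.i.d. data

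Suppose the data are i.i.d. from a distribution $\nu$ that satisfies one of the following.

- **(B1)** $\nu$ has a nonzero absolutely continuous part, and $\|X_1\|$ has a finite exponential moment. In this case set $s=d$.
- **(B2)** $\nu$ has compact support, and for some $s>0$, balls of radius $r\le1$ centred in the support have mass $\Theta(r^s)$, uniformly.

**Corollary 4.1.** *With probability tending to one, (A1) and (A2) hold with $L=(\log N)^3$, and $\mathcal D$ is within a factor $\mathrm{polylog}\,N$ of $N^{s/(s+z)}$. Consequently, for some $C$, the infimum of $\mathrm{TV}(\pi,\pi_w)$ over coresets of size at most $N^{s/(s+z)}/(\log N)^C$ tends to one in probability.*

The smoothness of $\nu$ plays no role: a single Gaussian has the same exponent as an arbitrarily rough density.

### 4.2 Minimum coreset size for finite mixtures

Polynomial growth also occurs with finitely many parameters.

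**Proposition 4.2.** *Let $d=1$ and $z=2$. Replace the prior by the law of $G=\sum_{k=1}^Kq_k\delta_{\xi_k}$, where $K\ge2$ is fixed, $q$ has a fixed Dirichlet distribution, and the $\xi_k$ are independent draws from $H$. For i.i.d. $\mathcal N(0,1)$ data,*
$$\inf\big\{\mathrm{TV}(\pi,\pi_w):\|w\|_0\le N^{1/3}/(\log N)^6\big\}\to1\quad\text{in probability.}$$

## 5 Upper bounds on approximation error

The construction combines two known devices. One is a quadtree that splits heavy cells, as in geometric clustering [15]. The other is moment matching by Carathéodory's theorem [16]; related polynomial summaries of a likelihood appear in [17]. For a cube $Q$ of diameter $h_Q$, let $n^*(Q)$ be the number of data points within distance $1000L^2h_Q$ of $Q$.

> **Algorithm 1** (Partition-match coreset construction)
>
> 1. Set $\delta=L^{-4}(100L)^{-z}$ and start with the cube $[-\sqrt L,\sqrt L]^d$.
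> 2. While some cube has $n^*(Q)h_Q^z>\delta$, split it into $2^d$ equal cubes and discard those without data. Call the final cubes *cells*.
> 3. Set $r=\lceil L^2\rceil$. In each cell $Q$, find nonnegative weights on at most $\binom{r+d}{d}$ of its data points such that $\sum_{X_n\in Q}(w_n-1)P(X_n)=0$ for all polynomials $P$ of degree at most $r$.

**Theorem 5.1.** *Assume (A1). Algorithm 1 uses at most $NL^C$ arithmetic operations and returns a coreset with*
$$\bar w=N,\qquad\|w\|_0\le L^{4d+z+6}\,\mathcal D,\qquad\overline{\mathrm{KL}}(w)\le e^{-L}.$$

The log-likelihood is not approximated uniformly, since moment matching fails for components narrower than a cell. The splitting rule ensures that each such component gains less in weighted log-likelihood than it costs in log-prior. The Poisson structure of $\Gamma$ then controls all configurations of these components at once.

## 6 Upper bound applications

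Theorems 3.4 and 5.1 immediately give the characterization.

**Corollary 6.1.** *Assume (A1) and (A2), and let $e^{-L}\le\epsilon\le\log L-2$. Let $M^\star$ be the smallest size of a coreset with KL error at most $\epsilon$. Whether the error is forward KL, reverse KL, or their maximum,*
$$L^{-C_0}\,\mathcal D-1\ \le\ M^\star\ \le\ L^{4d+z+6}\,\mathcal D .$$
*The same bounds hold for pseudocoresets in $\mathcal X$. Under (B1) or (B2), with $\epsilon$ fixed, $M^\star$ is within a factor $\mathrm{polylog}\,N$ of $N^{s/(s+z)}$ with probability tending to one.*

One might suspect that coresets are large because the posterior itself is hard to summarize. The next result shows otherwise.

**Corollary 6.2.** *Let the data be i.i.d. $\mathcal N(0,I)$, and let $L$ be deterministic with $(\log N)^2\le L\le N^c$, for a sufficiently small $c$. There is a set $\mathcal E$ of mixing measures, not depending on the data, such that with probability tending to one some coreset of size at most $L^C$ satisfies*
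$$\mathrm{TV}\big(\pi,\pi_w(\cdot\mid\mathcal E)\big)\le e^{-L},\qquad\mathrm{Var}_\pi(\ell_w-\ell)\le e^{-L},\qquad\underline{\mathrm{KL}}(w)\ge N^c .$$

With $L=(\log N)^2$, the first inequality provides an approximately sufficient statistic of polylogarithmic size. There is thus an almost exponential gap between approximate sufficiency and coresets. The other two inequalities show that the variance objective of Hilbert coresets [3, 4] can certify a very poor coreset, even when it is computed under the exact posterior.

They also bear on the constant $\beta$ whose analysis is left open in [1]. By the upper bound in Section 5 of that paper, if the log-likelihood terms are $\beta\,\mathrm{Cov}_\pi$-subexponential and $4\beta\,\mathrm{Var}_\pi(\ell_w-\ell)\le1$, then $\overline{\mathrm{KL}}(w)\le1$. Taking $L=N^c$ forces $\beta>e^{N^c}/4$. The hypothesis of bounded $\beta$ behind the $\mathrm{polylog}\,N$ guarantee of [1] therefore fails in this model.

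## 7 Conclusions

For Dirichlet process mixtures of spherical Gaussians, the optimal coreset size is the value of a clustering problem on the data. It is set by how much weight one point can carry before the prior stops preventing a component from collapsing onto it. Corollary 6.2 shows that the barrier can sometimes be avoided by restricting the prior along with reweighting the data.

The logarithmic factors are large and depend on $d$, so the results identify growth rates and do not give practical sizes. Matching bounds for full covariance matrices, other kernels, and finite mixtures are not established here.

## A Proofs

Throughout, $L$ is larger than any constant required. Set $\eta=e^{-L^2}$ and $\kappa=d/(d+z)$. An event is *very likely* if it fails with probability at most $e^{-cL^2}$. An intersection of $e^{CL}$ such events is very likely, and $N\le e^L$.

The *reach* $R_\xi$ of an atom is the ball of radius $4L\sigma$ around $\mu$. We have $\phi_\xi\le\sigma^{-d}$ everywhere, and $\phi_\xi\le\eta^8\sigma^{-d}$ outside $R_\xi$.

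We use three standard facts about the prior law of $\Gamma$ [18, 19]. First, if $H(B)>0$, then $\Gamma(B)\sim\mathrm{Gamma}(\alpha H(B),1)$, $\Gamma|_B/\Gamma(B)$ and $\Gamma|_{B^c}$ are independent. The other two are the Mecke and exponential formulas. With sums over the points $\omega=(s,\xi)$ of $\Gamma$, and $f,\psi\ge0$,
$$\mathbb E\sum_\omega f(\omega,\Gamma-\omega)=\int\mathbb Ef(\omega,\Gamma)\,\Lambda(d\omega),\qquad\mathbb Ee^{\sum_\omega\psi(\omega)}=\exp\int(e^\psi-1)\,d\Lambda .$$

### A.1 The three lemmas

**Proof of Lemma 3.1.** Let $A=\{p_\Gamma(x_i)\le t\}$. A configuration in $A$ has no point in $U$. So for any $\Gamma$, at most one of its points $\omega\in U$ has $\Gamma-\omega\in A$. By the Mecke formula,
$$\mathbb EF_w\ge\mathbb E\Big[F_w(\Gamma)\sum_{\omega\in U}1_A(\Gamma-\omega)\Big]=\int_U\mathbb E\big[F_w(\Gamma+\omega)1_A(\Gamma)\big]\Lambda(d\omega)\ge\Lambda(U)\lambda^{w_i}\,\mathbb E[F_w1_A].\qquad\square$$

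**Proof of Lemma 3.2.** We may assume $H(B)>0$. Obtain $\Gamma'$ from $\Gamma$ by halving its mass on $B$. Since $1-\rho/2\ge2^{-\rho}$ on $[0,1]$, we have $F_w(\Gamma')\ge2^{-W(B)}F_w(\Gamma)$. A change of variables in the gamma density of $\Gamma(B)$ gives
$$\mathbb EF_w(\Gamma)=2^{-\alpha H(B)}\,\mathbb E\big[F_w(\Gamma')e^{\Gamma(B)/2}\big].$$
Hence $\mathbb E_{\Pi_w}e^{\Gamma(B)/2-W(B)}\le2^\alpha$, and Markov's inequality applies. $\square$

**Proof of Lemma 3.3.** Let $I=[0,t_*/2]$ and $I^+=[-t_*/2,t_*]$. Fix $\theta$ such that $\Phi_t\theta\in A$ for some $t\in I$, and view $f,g$ as functions of $t$ along the orbit of $\theta$. Both curvature bounds then hold on $I^+$.

For $t\in I$ and $0\le r\le t_*/2$,
$$g(t+r)+g(t-r)\ge2e^{-r^2/2t_*^2}g(t)\ge g(t).$$
Integrating over $r$ gives $g(t)\le(2/t_*)\int_{I^+}g$.

The distribution on $I$ proportional to $f$ has some mean $t_0$, and has variance at most $1/\gamma$ by the Brascamp–Lieb inequality [20]. Cauchy–Schwarz with the weight $1+\gamma(t-t_0)^2$ gives $(\int_I\sqrt f)^2\le7\gamma^{-1/2}\int_If$. So for every $\theta$,
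$$\int_I\big(1_A\sqrt{fg}\big)(\Phi_t\theta)\,dt\le\Big(\frac{14}{t_*\sqrt\gamma}\int_If\int_{I^+}g\Big)^{1/2}.$$
Integrate over $\theta$, using invariance of the measure and Cauchy–Schwarz. The left side becomes $|I|\int_A\sqrt{fg}$, and the right side is at most $|I|\,(42/(t_*\sqrt\gamma))^{1/2}$. $\square$

### A.2 Typical mixing measures

Let $B_0=\{\|\mu\|\le1,\ 1\le\sigma\le2\}$ and $Y(\Gamma)=\int\sigma^{-d}d\Gamma$. For $x\in\mathcal X$,
$$e^{-L}\Gamma(B_0)\le p_{\Gamma|_{B_0}}(x)\le p_\Gamma(x)\le Y(\Gamma).\tag{1}$$
In particular $p_\Gamma\ge\eta$ throughout $\mathcal X$ on the event $\mathcal F=\{\Gamma(B_0)\ge e^L\eta\}$.

**Lemma A.1.** *For every $w$, the event $\mathcal F$ is very likely under $\Pi_w$. If $\bar w=N$ and the points lie in $\mathcal X$, then $Y\le1/\eta$ is also very likely, and $\mathbb E_{\Pi_w}|\log p_\Gamma(x)|^4\le CL^4$ for all $x\in\mathcal X$.*

*Proof.* With $\Gamma|_{B_0}/\Gamma(B_0)$ and $\Gamma|_{B_0^c}$ fixed, $F_w$ is nondecreasing in $\Gamma(B_0)$. So $\Pi_w(\Gamma(B_0)\le t)$ is at most the prior probability of the same event, which is at most $2t^{\alpha H(B_0)}$.

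If $\bar w=N$, then (1) gives $\mathbb EF_w\ge ce^{-LN}$ and $F_w\le Y^N$. By Jensen's inequality,
$$\mathbb EY^{2N}\le\mathbb E\,\Gamma(\Xi)^{2N}\int\sigma^{-2dN}dH\le(CN)^{CN}.$$
Therefore $\Pi_w(Y>t)\le t^{-N}\mathbb EY^{2N}/\mathbb EF_w\le(e^{CL}/t)^N$. These two tail bounds and (1) give all the claims. $\square$

For the full posterior we also use latent allocations. Write $G=\sum_{j\ge1}q_j\delta_{\xi_j}$ in stick-breaking order. Give each $X_n$ its component label, and let $\zeta_n$ be the corresponding atom. The following posterior properties are standard [19].

- Given $G$, the atom $\zeta_n$ has law $\phi_\xi(X_n)G(d\xi)/p_G(X_n)$.
- Given $\zeta_1,\dots,\zeta_N$, we have $G\sim\mathrm{DP}(\alpha H+\sum_n\delta_{\zeta_n})$.
- Given the labels, $\xi_j$ has the posterior law for prior $H$ and the data with label $j$.

**Lemma A.2.** *The following are very likely under the full posterior.*

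*(a) $X_n\in R_{\zeta_n}$ for every $n$.*

*(b) All occupied atoms, and the atoms $\xi_1,\dots,\xi_N$, have $\|\mu\|\le L$. Every atom with $n\ge1$ allocated points has $\sigma^{-z}\le C(n+L^2)$.*

*(c) Every atom with $n\ge L^2$ allocated points has $G$-mass at least $n/(4N)$. The same holds for every set in a fixed family of $e^{CL}$ subsets of $\Xi$.*

*Proof.* On $\mathcal F\cap\{Y\le1/\eta\}$, the conditional probability that $X_n\notin R_{\zeta_n}$ is at most $\eta^8Y/\eta\le\eta^6$. This proves (a).

Given the labels and $\sigma_j$, the vector $\mu_j$ is Gaussian, with mean in $\mathcal X$ and covariance at most $s_0^2I$. Given the labels and $\mu_j$, the density of $\sigma_j^{-z}$ is a $\mathrm{Gamma}(a+dn/z,b)$ density times a nonincreasing function. So $\sigma_j^{-z}$ is stochastically dominated by that gamma law. Gaussian and gamma tail bounds prove (b).

Given $(\zeta_n)$, the mass in (c) is distributed as the ratio of a gamma variable of shape at least $n$ to a gamma variable of shape $\alpha+N$. Except with probability $e^{-cn}$, the first is at least $n/2$ and the second is at most $2N$. $\square$

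### A.3 Proof of Theorem 3.4

The hypothesis and $\mathcal D\le N$ imply $M\le N$ and $N\ge L^{C_0}$. The KL claims follow from the TV claims by the Bretagnolle–Huber inequality $1-\mathrm{TV}\ge\frac12e^{-\mathrm{KL}}$.

#### Part 1

We construct a statistic that separates $\pi_w$ from $\pi$. Let $\sigma_*=L^{-37/z}$, and define disjoint *boxes* $B\subset\Xi$, each with a scale $\sigma_B\le1$.

- The root box is $\{\sigma>\sigma_*\}$, with $\sigma_B=\sigma_*$.
- Take each $\sigma_B=2^{-j}\sigma_*$ with $j\ge1$ and $\sigma_B^{-z}\le e^{2L}$. For each grid cube of side $\sigma_B$ that meets $\{\|\mu\|\le L\}$, there is a box of atoms with $\mu$ in that cube and $\sigma_B<\sigma\le2\sigma_B$.

There are at most $CL$ scales and $e^{CL}$ boxes, and $\sigma_B^{-d}\le e^{CL}$. Define
$$T(G)=\sum_B\big(NG(B)\,\sigma_B^z\big)^\kappa\,1\big[NG(B)\ge L^{36}\big].$$

*Step 1: $T$ is small under $\pi_w$.* For a point with $w_i\ge L^2$, let
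$$U=\{s\in[w_i,2w_i],\ \ \sigma^{-z}\in[w_i,2w_i],\ \ \|\mu-x_i\|\le\sigma\}.$$
On $U$ we have $s\phi_\xi(x_i)\ge e^{-1}w_i^{1+d/z}$. Also,
$$\Lambda(U)\ge c\,e^{-2w_i}\cdot w_i^ae^{-2bw_i}\cdot w_i^{-d/z}e^{-CL}\ge e^{-C_1w_i}.$$
Lemma 3.1 with $\lambda=e^{C_1+1}$ shows that $p_\Gamma(x_i)\le e^{-C_1-2}w_i^{1+d/z}$ has probability at most $e^{-w_i}$. Combining this with Lemmas 3.2 and A.1, it is very likely under $\Pi_w$ that for all $i$ and all boxes $B$,
$$w_i\le L^2+Cp_\Gamma(x_i)^{1-\kappa},\quad p_\Gamma(x_i)\ge\eta,\quad\Gamma(B)\le2W(B)+L^2,\quad\Gamma(\Xi)\ge\frac{N}{2L^{33}}.\tag{2}$$

Assume (2), and fix a box counted in $T$. It has $\Gamma(B)\ge L^3/2\ge4L^2$. Call $x_i$ *near* $B$ if it lies in the reach of some atom of $B$, and let $m_B$ be the number of near points.

By (2), $w_i/p_\Gamma(x_i)\le2L^2/\eta$. The points that are not near therefore contribute to $W(B)$ at most
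$$N\cdot(2L^2/\eta)\cdot\eta^8\sigma_B^{-d}\,\Gamma(B)\le\Gamma(B)/4 .$$
For a near point, put $\rho=p_{\Gamma|_B}(x_i)/p_\Gamma(x_i)\le1$. Its contribution is
$$w_i\rho\le L^2+C\big(\rho\,p_\Gamma(x_i)\big)^{1-\kappa}\le2L^2\big(\Gamma(B)\sigma_B^{-d}\big)^{1-\kappa}.$$
Insert these bounds into the third inequality of (2). Since $d(1-\kappa)=z\kappa$, we obtain
$$\big(\Gamma(B)\sigma_B^z\big)^\kappa\le16L^2m_B .$$
Each point is near at most $CL^d$ boxes per scale, so $\sum_Bm_B\le CL^{d+1}M$. Since $NG(B)\le2L^{33}\Gamma(B)$, it follows that
$$T(G)\le L^{d+37}M.\tag{3}$$

*Step 2: $T$ is large under $\pi$.* Assume the events of Lemma A.2, with the boxes as the fixed family. By (b), every occupied atom lies in a box. Let $n_B$ be the number of data allocated to $B$, and put $t_B=n_B\sigma_B^z$.

For an occupied box other than the root, (b) gives
$$L^{37}\le(2\sigma_B)^{-z}\le C(n_B+L^2).$$
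Hence $t_B\ge c$ and $n_B\ge4L^{36}$. By (c), every box with $n_B\ge4L^{36}$ is counted in $T$ and contributes at least $(t_B/4)^\kappa$.

By (a), or by (A1) for the root, the data allocated to $B$ lie in a ball of radius $L^{1+37/z}\sigma_B$. Cover this ball by $k=\lceil t_B^\kappa\rceil$ balls of radius $CL^{1+37/z}\sigma_Bk^{-1/d}$. Using their centres, these data contribute to the objective defining $\mathcal D$ at most
$$k+CL^{z+37}t_Bk^{-z/d}\le1+CL^{z+37}t_B^\kappa .$$
For boxes other than the root, the term $1$ is absorbed because $t_B\ge c$. If the root has fewer than $4L^{36}$ points, give each of them its own centre instead. Summing over boxes,
$$\mathcal D\le L^{z+38}\,(1+T(G)).\tag{4}$$

If $C_0>d+z+75$, then (3) and (4) cannot both hold. Each is very likely under its own distribution, so $\mathrm{TV}\ge1-e^{-L}$. $\square$

#### Part 2

By Part 1 we may assume $\bar w<N/L^{33}$. By (A2), some coordinate of the data has empirical variance at least $1/(dL)$. Write $\hat x$ for this coordinate of a vector $x$, and $\mathbf e$ for the corresponding unit vector.

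*Step 1: the flow.* Set $J=\lceil NL^{-53}\rceil$ and $S=L^{10}$. In stick-breaking order,
$$G=\sum_{j=1}^Jq_j\delta_{\xi_j}+q_0G',$$
where a priori $G'$ is an independent Dirichlet process. Regard $\pi$ and $\pi_w$ as laws of these variables. This does not change TV, because their density ratio depends only on $G$. Changing variables in the $\mathrm{Beta}(1,\alpha)$ stick fractions shows that the coordinates $y_j=\log(q_j/q_0)$ have prior density
$$\alpha^J\Big(1+\sum_{i=1}^Je^{y_i}\Big)^{-\alpha}\prod_{j=1}^J\frac{e^{y_j}}{1+\sum_{i=j}^Je^{y_i}}.\tag{5}$$

Call $\xi_j$ *active* if $j\le J$ and $\sigma_j\le S$. Let $\Phi_t$ act on each active atom by
$$\mu_j\mapsto\mu_j+t\sigma_j^2\mathbf e,\qquad y_j\mapsto y_j+t\hat\mu_j+t^2\sigma_j^2/2,$$
and leave the other coordinates fixed. This is a flow. It preserves the product of Lebesgue measure on $(y_j,\mu_j)_{j\le J}$ and the prior law of $((\sigma_j)_{j\le J},G')$. Let $f_0,f,g$ be the densities of $\pi_0,\pi,\pi_w$ for this measure.

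Write $p_G=p_{\rm act}+p_{\rm in}$ for the contributions of the active and inactive atoms, and put $\rho(x)=p_{\rm in}(x)/p_G(x)$. Define a random variable $V$ by drawing an atom from $G$ and a point $x$ from its Gaussian, and setting $V=\hat x$ if the atom is active and $V=0$ otherwise. Completing the square gives
$$p_{\Phi_tG}(x)=\frac{e^{t\hat x}p_{\rm act}(x)+p_{\rm in}(x)}{\mathbb Ee^{tV}}.$$
With primes denoting derivatives along the flow, it follows that at every parameter value
$$(\log p_G(x))''=\hat x^2\rho(x)(1-\rho(x))-\mathrm{Var}\,V.\tag{6}$$
Moreover,
$$\mathrm{Var}\,V\ge v:=\min_{\vartheta\in\mathbb R}\sum_{j\text{ active}}q_j\big[(\hat\mu_j-\vartheta)^2+\sigma_j^2\big].$$

*Step 2: most data belong to large active atoms.* Let $m=L^{55}$. Call $X_n$ *exceptional* if its atom is inactive or has fewer than $m$ allocated points. We claim that the posterior expected number of exceptional points is at most $CNL^{-9}$. The failure event in Lemma A.2 contributes negligibly, which leaves three cases.

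(i) *The atom has $\sigma>S$.* Condition on the labels and on its mean, where $\|\mu\|\le L$, and suppose it has $k\ge1$ points. Their likelihood is at most $S^{-dk}$ for $\sigma>S$, and at least $(2L)^{-dk}e^{-2k}$ for $\sigma\in[L,2L]$. Also $H(\sigma>S)\le CH(L\le\sigma\le2L)$. The conditional probability that $\sigma>S$ is thus at most $C(e^2(2L/S)^d)^k\le CL^{-9}$.

(ii) *The atom has at least $m$ points and index greater than $J$.* Given $G$, the stick-breaking order is a size-biased ordering of its atoms [21, Ch. 3], independent of $(\zeta_n)$. By Lemma A.2(c), the atom has mass at least $m/(4N)$. It is missed by the first $J$ picks with probability at most $(1-m/(4N))^J\le e^{-L^2/4}$.

(iii) *The atom has fewer than $m$ points and $\sigma\le S$.* By Lemma A.2(b), it lies in
$$\mathcal K=\{\|\mu\|\le L,\ L^{-56/z}\le\sigma\le S\}.$$
Let $k$ be the number of occupied atoms in $\mathcal K$. Partition $\mathcal K$ into at most $L^C$ pieces, on each of which $\xi\mapsto\log\phi_\xi(x)$ varies by at most $L^{-64}$ for every $x\in\mathcal X$. Treat $\mathcal K^c$ as one more piece, and condition on the piece containing each $\zeta_n$.

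Under the prior, the $\zeta_n$ in different pieces are then independent Pólya urn samples. The number of distinct values in a piece $P$ is a sum of independent Bernoulli variables with total mean at most $1+\alpha H(P)(1+\log N)$. So $\log\mathbb Ee^k\le L^C$ under the conditional prior.

For the $\zeta_n$ that lie in $\mathcal K$, the conditional posterior has density at most $\exp(NL^{-64})$ relative to the conditional prior. By Jensen's inequality, the posterior mean of $k$ is at most $NL^{-64}+L^C$. This is at most $2NL^{-64}$ when $C_0$ is large. The expected number of points in case (iii) is therefore at most $2mNL^{-64}=2NL^{-9}$, which proves the claim.

*Step 3: a set of high posterior probability.* The number $\rho(X_n)$ is the conditional probability that $X_n$ is allocated to an inactive atom. By Step 2 and Markov's inequality, with probability at least $1-CL^{-2}$, the events of Lemma A.2 hold and both $\sum_n\rho(X_n)$ and the number of exceptional points are at most $NL^{-7}$.

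On this event, let $X_n$ be a nonexceptional point with atom $\xi_j$. By Lemma A.2(a),
$$(\hat X_n-\vartheta)^2\le32L^2\big[(\hat\mu_j-\vartheta)^2+\sigma_j^2\big],$$
and by Lemma A.2(c) this atom has at most $4Nq_j$ points. Therefore
$$128L^2Nv\ge\min_\vartheta\sum_{n\text{ nonexceptional}}(\hat X_n-\vartheta)^2\ge\frac N{dL}-4L\cdot NL^{-7},$$
where the last step uses that the minimizer has $|\vartheta|\le\sqrt L$. It follows that $\pi(A)\ge1-CL^{-2}$ for
$$A=\Big\{\max_{j\le J}\|\mu_j\|\le L,\ \ \sum_n\rho(X_n)\le NL^{-7},\ \ v\ge cL^{-3}\Big\}.$$

*Step 4: curvature.* Set $t_*=L^6N^{-1/2}$, so that $t_*\le L^{-44}$ when $C_0\ge100$. Start in $A$ and flow for time $|t|\le t_*$. Each $q_j$ and each $\rho(X_n)$ changes by a factor of at most $2$, and each active $\mu_j$ moves by at most $\min\{1,\sigma_j\}$. In particular $v$ changes by a factor of at most $6$. Along the segment we thus have
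$$cL^{-3}\le\mathrm{Var}\,V\le(L+1)^2+S^2\le2L^{20},\qquad\sum_n\rho(X_n)\le2NL^{-7}.$$

We also have $|y_j'|\le L+1$ and $|y_j''|\le S^2$. The logarithm of (5) is therefore a sum of $O(J)$ terms with second derivatives $O(S^2)$. The Gaussian prior on each mean contributes $O(S^4)$. Hence $|(\log f_0)''|\le CJS^4\le CNL^{-13}$, and (6) gives
$$(\log f)''\le CNL^{-13}+2NL^{-6}-cNL^{-3}\le-NL^{-4},$$
$$(\log g)''\ge-CNL^{-13}-2\bar wL^{20}\ge-NL^{-12}=-t_*^{-2}.$$
Lemma 3.3 applies with $\gamma t_*^2=L^8$, and so
$$1-\mathrm{TV}(\pi,\pi_w)=\int\min\{f,g\}\le\pi(A^c)+7L^{-2}\le1/L.\qquad\square$$

### A.4 Proof of Theorem 5.1

Suppose the data are partitioned into cubic cells and $w$ is produced by step 3 of Algorithm 1. The weight of each cell equals its number of data points, so $\bar w=N$. Define
$$\Delta(\Gamma)=\sum_n(w_n-1)\log p_\Gamma(X_n).$$
This is unchanged by rescaling $\Gamma$, and so equals $\ell_w(G)-\ell(G)$. Call an atom *sharp* if its reach meets a cell $Q$ with $h_Q>\sigma/(100L)$. Let $\mathcal S$ be the set of sharp atoms.

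**Lemma A.3.** *If a finite measure $\Gamma$ satisfies*
$$\Gamma(B_0)\ge e^L\eta,\qquad Y(\Gamma)\le1/\eta,\qquad Y(\Gamma|_{\mathcal S})\le\eta^2,\tag{7}$$
*then $|\Delta(\Gamma)|\le10N\eta$.*

*Proof.* Fix a cell $Q$. Let $\tilde p$ be the contribution to $p_\Gamma$ of the nonsharp atoms whose reach meets $Q$. At the data points in $Q$ we have $p_\Gamma\ge\eta$ and $0\le p_\Gamma-\tilde p\le\eta^7+\eta^2$. Hence $|\log p_\Gamma-\log\tilde p|\le4\eta$ at these points.

Fix $x_0\in Q$. Take $x\in Q$ and a complex number $\tau$ with $|\tau|\le3$. Each atom contributing to $\tilde p$ has $\|x-x_0\|\le\sigma/(100L)$ and $\|x_0-\mu\|\le5L\sigma$. In the holomorphic extension
$$\frac{\phi_\xi(x_0+\tau(x-x_0))}{\phi_\xi(x_0)}=\exp\Big(-\frac{2\tau(x-x_0)^T(x_0-\mu)+\tau^2\|x-x_0\|^2}{2\sigma^2}\Big),$$
the exponent therefore has modulus at most $1/5$, and the ratio is within $1/4$ of $1$. By averaging, the same holds for $\tilde p(x_0+\tau(x-x_0))/\tilde p(x_0)$. The logarithm of this ratio is holomorphic and bounded by $1$ on $|\tau|\le3$.

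By Cauchy's estimates, the degree-$r$ Taylor polynomial of $\log\tilde p$ at $x_0$ has error at most $3^{-r}\le\eta$ on $Q$. The weights sum this polynomial exactly. So $Q$ contributes at most $5\eta\sum_{X_n\in Q}(w_n+1)$ to $|\Delta|$. Summing over cells finishes the proof. $\square$

Now take the cells from Algorithm 1.

*Step 1: sharp atoms reach little weight.* Let $\xi$ be sharp, put $u=\sigma^{-z}$, and let $Q$ be a largest cell meeting $R_\xi$. Then $\sigma<100Lh_Q$. Every cell meeting $R_\xi$ lies within distance $8L\sigma+h_Q\le1000L^2h_Q$ of $Q$. Since $Q$ was not split, the total weight $m$ of the points in $R_\xi$ satisfies
$$m\le n^*(Q)\le\delta h_Q^{-z}\le u/L^4 .$$
As $n^*(Q)\ge1$, we also have $u\ge L^4$. In particular $\mathcal S\cap B_0=\emptyset$.

*Step 2: the gain from one sharp atom.* For $\xi\in\mathcal S$, define
$$\psi(s,\xi)=\sum_nw_n\log\big(1+s\phi_\xi(X_n)/\eta\big).$$
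For $k>0$ and $h\ge0$ we have $1+sh\le(1+4kh)(1+s/(4k))$, and so $k\log(1+sh)\le k\log(1+4kh)+s/4$. Apply this separately to the points inside and outside $R_\xi$:
$$\psi\le\frac s2+m\log\big(1+4Nu^{d/z}/\eta\big)+N\log\big(1+4Nu^{d/z}\eta^7\big).$$
If $u\le e^{3L}$, the last two terms are at most $2u/L^2$ and $1$. If $u>e^{3L}$, then $m\le N\le u^{1/3}$, and both are at most $Cu^{1/3}\log^2u$. In either case $\psi\le s/2+bu/2$. Consequently
$$\mathcal I:=\int_{\xi\in\mathcal S}s\sigma^{-d}e^\psi\,d\Lambda\le2\alpha\int_{u\ge L^4}u^{d/z}e^{bu/2}\,dH\le e^{-cL^4}.$$
Since $e^\psi-1\le\psi e^\psi$ and $\psi\le Ns\sigma^{-d}/\eta$, we also have $\int_{\xi\in\mathcal S}(e^\psi-1)\,d\Lambda\le N\mathcal I/\eta\le1$.

*Step 3: all sharp atoms together.* The event $\mathcal F$ depends only on $\Gamma|_{\mathcal S^c}$, and on it $p_{\Gamma|_{\mathcal S^c}}\ge\eta$ throughout $\mathcal X$. By subadditivity of $\log(1+\cdot)$, on $\mathcal F$,
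$$F_w(\Gamma)\le F_w(\Gamma|_{\mathcal S^c})\exp\sum_{(s,\xi):\,\xi\in\mathcal S}\psi(s,\xi).$$
The restrictions to $\mathcal S$ and $\mathcal S^c$ are independent a priori, and $\mathbb EF_w(\Gamma|_{\mathcal S^c})\le\mathbb EF_w(\Gamma)$. The Mecke and exponential formulas give
$$\mathbb E_{\Pi_w}\big[1_{\mathcal F}\,Y(\Gamma|_{\mathcal S})\big]\le\mathbb E\big[Y(\Gamma|_{\mathcal S})e^{\sum\psi}\big]=\mathcal I\exp\int_{\xi\in\mathcal S}(e^\psi-1)\,d\Lambda\le e\,\mathcal I .$$
By Markov's inequality and Lemma A.1, (7) is very likely under $\Pi_w$. This argument used only that each cell's weight equals its number of data points, so (7) is also very likely under $\Pi$.

*Step 4: the KL bound.* By Lemma A.1, the second moment of $\Delta$ is at most $CN^2L^2$ under both $\Pi$ and $\Pi_w$. Use Lemma A.3 on the event (7) and Cauchy–Schwarz on its complement:
$$\mathrm{KL}(\pi_w\|\pi)+\mathrm{KL}(\pi\|\pi_w)=\mathbb E_{\Pi_w}\Delta-\mathbb E_\Pi\Delta\le20N\eta+CNLe^{-cL^2}\le e^{-L}.$$

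*Step 5: size and time.* A cube with $Nh_Q^z\le\delta$ is never split, so there are at most $CL$ levels. Let $\mathcal C$ attain $\mathcal D$, and consider the split cubes of a given diameter $h$.

At most $CL^{2d}|\mathcal C|$ of them lie within distance $1001L^2h$ of $\mathcal C$. For any other split cube, every point counted by $n^*(Q)$ is at distance at least $h$ from $\mathcal C$. These points contribute at least $n^*(Q)h^z>\delta$ to $\mathcal D$, and each data point is counted by at most $CL^{2d}$ cubes of this level. So each level has at most $CL^{2d}\mathcal D/\delta$ splits.

There are thus at most $CL^{2d+z+5}\mathcal D$ cells. Each keeps at most $CL^{2d}$ points, which gives the size bound. The same overlap bound allows all counts $n^*(Q)$ to be computed in $NL^C$ operations.

To find the weights in a cell, insert its points one at a time with weight one. Whenever more than $\binom{r+d}d$ points have positive weight, find a linear dependence among their vectors of monomials, and move the weights along it until one becomes zero. This costs $L^C$ operations per point. $\square$

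### A.5 Applications

**Proof of Corollary 4.1.** In this proof multiplicative constants may depend on $\nu$. Conditions (A1) and (A2) follow from the tail assumption and the law of large numbers. Put $r=N^{-1/(s+z)}$, so that $Nr^z=r^{-s}=N^{s/(s+z)}$. An $r$-net of $\mathcal X$ under (B1), or of the support under (B2), gives $\mathcal D\le CL^{d/2}r^{-s}$.

In both cases there is a bounded set $E$ with $\nu(E)>0$ and $\nu(E\cap Q)\le Cr^s$ for every grid cube $Q$ of side $r$. By Chernoff bounds, with probability tending to one, $E$ contains at least $N\nu(E)/2$ data points and each $E\cap Q$ contains at most $CNr^s$. If $|\mathcal C|\le cr^{-s}$, then at least $N\nu(E)/4$ points are at distance at least $r$ from $\mathcal C$. Hence $\mathcal D\ge cr^{-s}$, and Theorem 3.4 gives the last claim. $\square$

The remaining proofs use a standard change of measure [19]. Let $\xi_0=(0,1)$, and let the data be standard normal. Under either the DP prior or the finite mixture prior, with probability at least $N^{-C}$ some atom has mass at least $1-1/N$ and lies within $N^{-2}$ of $\xi_0$. On the event $\Omega=\{\max_n\|X_n\|^2\le N\}$, each such $G$ has likelihood ratio at least $c$ against $\delta_{\xi_0}$. By Fubini's theorem, for every fixed set $A$ and every test $\varphi$,
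$$\mathbb E\big[1_\Omega(1-\varphi)\,\pi(A)\big]\le N^C\int_A\mathbb E_G(1-\varphi)\,\pi_0(dG).\tag{8}$$
Here $\mathbb E_G$ is the expectation for data drawn from the mixture with mixing measure $G$.

**Proof of Corollary 6.2.** Condition (A1) holds with probability tending to one. Apply step 3 of Algorithm 1 to a uniform grid of cubes of diameter $L^{-4/z}/(100L)$. This gives $\|w\|_0\le L^C$ and $\bar w=N$. All sharp atoms for this grid lie in $\mathcal S'=\{\sigma^{-z}\ge L^4\}$.

Let $\mathcal E$ be the set of probability measures $G$ that satisfy (7) with $\mathcal S'$ in place of $\mathcal S$. The beta law of $G(B_0)$ and Markov's inequality give $\pi_0(\mathcal E^c)\le e^{-cL^2}$. By (8) with $\varphi=0$, the set $\mathcal E$ is very likely under $\pi$, with probability tending to one.

On $\mathcal E$, Lemma A.3 gives $|\ell_w-\ell|\le10N\eta$, which proves the TV bound. The variance bound follows from Cauchy–Schwarz on $\mathcal E^c$ and the fourth moment bound in Lemma A.1. Finally, if the exponent $c$ in the statement is small enough, Corollary 4.1 shows that Theorem 3.4(1) applies with $N^c+1$ in place of $L$. $\square$

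**Proof of Proposition 4.2.** Let $L=(\log N)^2$, $r=\sqrt{L/N}$, and $M=\|w\|_0\le N^{1/3}/L^3$. With probability tending to one, $\max_nX_n^2\le L$.

Let $A$ be the set of parameters for which all $\sigma_k^2\ge1/L$ and the mixture distribution function is uniformly within $r$ of the standard normal one. The first condition fails with prior probability at most $e^{-cL}$. For the second, the Kolmogorov test with threshold $r/2$ has both error probabilities at most $2e^{-L/2}$, by the Dvoretzky–Kiefer–Wolfowitz inequality. So (8) gives $\pi(A)\to1$ in probability. It remains to show that $\pi_w(A)\to0$ uniformly in $w$.

*Case 1: $\bar w\le N/L^4$.* Write $\theta+t$ for the translation of all component means by $t$. On $A$, the function $t\mapsto\log p_G(x-t)+Lt^2/2$ is convex, being the logarithm of a sum of log-convex functions. So the density $g$ of $\pi_w$ satisfies
$$g(\theta+t)+g(\theta-t)\ge2e^{-(\bar wL+C)t^2/2}g(\theta),\qquad\theta\in A .$$
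The translates $A+6jr$, for integers $|j|\le L$, are disjoint, and the exponent is bounded for these shifts. Integrating over $A$ and summing over $j$ gives $\pi_w(A)\le C/L$.

*Case 2: $\bar w>N/L^4$.* Apply the Landau–Kolmogorov inequality $\|h'\|_\infty\le C\|h\|_\infty^{2/3}\|h'''\|_\infty^{1/3}$ to the difference $h$ of the two distribution functions. On $A$ we have $\|h'''\|_\infty\le CL^{3/2}$, and hence $\|p_G-\phi_{\xi_0}\|_\infty\le\epsilon:=LN^{-1/3}$. Therefore
$$\pi_w(A)\le e^{\Psi-\mathcal Z},\qquad\Psi=\sum_nw_n\log\Big(1+\frac{\epsilon}{\phi_{\xi_0}(X_n)}\Big),\qquad\mathcal Z=\log Z(w)-\ell_w(\delta_{\xi_0}).$$

Take $1/\bar w\le v\le1/4$ and $U\subset\Xi$. Restrict the integral defining $Z(w)$ to $q_1\ge1-2v$, $q_2\ge v$, $\|\xi_1-\xi_0\|\le\bar w^{-2}$ and $\xi_2\in U$. This gives
$$\mathcal Z\ge\log H(U)-C\log\bar w-Cv\bar w+\sum_nw_n\log\Big(1+\frac{v\inf_{\xi\in U}\phi_\xi(X_n)}{\phi_{\xi_0}(X_n)}\Big).\tag{9}$$
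Let $w_i\ge\bar w/M$ be the largest weight. Then $w_i\ge\bar w^{1/2}$, so $\log\bar w=o(w_i/L)$.

If $\Psi\le w_i$, use a narrow component. Take $v=w_i/(4\bar w)$ and $U=\{\sigma^{-2}\in[w_i,2w_i],\ |\mu-X_i|\le\sigma\}$. Then (9) gives
$$\mathcal Z\ge-Cw_i+w_i\log\big(1+cw_i^{3/2}/\bar w\big).$$
Since $w_i^{3/2}/\bar w\ge\bar w^{1/2}M^{-3/2}\ge L^{5/2}$, we have $\mathcal Z-\Psi\ge w_i$ for large $N$.

If $\Psi>w_i$, use a wide component. Take $U=\{|\mu|\le1,\ \sqrt L\le\sigma\le2\sqrt L\}$, so that $H(U)\ge L^{-C}$. Take $v=C\epsilon\sqrt L$, with $C$ large enough that $v\phi_\xi\ge2\epsilon$ on the data for all $\xi\in U$. For $0\le y\le e^L$ we have $\log(1+2y)\ge(1+c/L)\log(1+y)$. The sum in (9) is thus at least $(1+c/L)\Psi$. Also $v\bar w\le vMw_i\le CL^{-3/2}w_i$. Hence $\mathcal Z-\Psi\ge cw_i/L$ for large $N$.

In both subcases $\mathcal Z-\Psi\to\infty$ uniformly in $w$, so $\pi_w(A)\to0$. $\square$
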